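# KAKEYA SETS AND A TIGHT LOWER BOUND FOR $n^{1/2-\varepsilon}$ LEVELS OF A COPOSITIVE HIERARCHY FOR BINARY QUADRATIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much the conic bound of Tian and Lu for mixed integer quadratic programming can gain from a larger inner cone. Their second order certificates are quadratics that are nonnegative on a tangent cone of the box. We allow all sums of such certificates, taken at all $2^n$ vertices. At level $r$, each summand may also use both bounds of any $r$ variables. Level $n$ is exact, and level $0$ is already within a factor $15$ for the minimum uncut problem on signed graphs. Nevertheless, for fixed $\varepsilon>0$ and all $r\le n^{1/2-\varepsilon}$, we prove that the worst-case ratio over binary instances, measured from the average objective value, is $\Theta(\log n)$. This is the same order as for Shor's semidefinite bound. The lower bound is unconditional. It also covers Shor's relaxation strengthened by all valid quadratic inequalities on $n^{1/2-\varepsilon}$ variables. The instances are built from Kakeya sets over finite fields.

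**1. Introduction.** We consider the mixed integer quadratic programming problem

$$\min\ F(x)=\tfrac12x^TQx+c^Tx\quad\text{s.t.}\quad x_i\in\{0,1\},\ i\in I,\qquad x_i\in[0,1],\ i\in J, \tag{1}$$

where $I$ and $J$ partition $\{1,\dots,n\}$. A constant term in $F$ is allowed. We call the instance binary if $J=\emptyset$.

In [19], Tian and Lu studied the Lagrangian $L=F+\sum_i\lambda_i(x_i^2-x_i)$ on the box. They showed that a KKT point is globally optimal if the Hessian of $L$ is copositive on the tangent cone at that point. This is their second order solvability condition. Their algorithm takes a subcone $C$ of the cone $D_{n+1}$ of quadratics nonnegative on the box, and finds the largest $\sigma$ with $L-\sigma\in C$. They leave the choice of $C$ open. We ask how good this bound would be if $C$ contained every certificate of their kind, regardless of computational cost.

The benchmark is Shor's bound, for which $C$ is the positive semidefinite cone. Nemirovski et al. [16], Megretski [13], and Charikar and Wirth [7] proved that its ratio on binary instances, measured from the average objective value, is $O(\log n)$. Alon et al. proved a matching lower bound in [2], and Khot and O'Donnell gave Gaussian examples in [10].

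At the other extreme, Burer's completely positive representation [6] is exact when every variable is given a slack variable. Bomze and Jarre [5] and Jarre [9] examined the assumption that these slack variables enforce. Bomze studied Lagrangian bounds over the nonnegative orthant in [4]. Adams et al. [1] strengthened semidefinite relaxations by exact constraints on small sets of variables, and Raghavendra and Steurer [17] constructed gaps for relaxations with such local constraints. Minzer and Zheng [14] proved that a ratio of $(\log n)^{1-o(1)}$ is NP-hard under quasi-polynomial reductions. These lower bounds do not answer our question, because copositivity is neither a local constraint nor a tractable one.

We define cones $C^0\subseteq C^1\subseteq\dots\subseteq C^n=D_{n+1}$. The cone $C^0$ contains all second order certificates. Level $r$ corresponds to giving slack variables to $r$ variables, simultaneously for every choice of these variables and every way of complementing the others. Our main result is that the worst-case ratio $\rho(n,r)$ of level $r$ over binary instances satisfies

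$$c_1\log(n/r^2)\le\rho(n,r)\le c_2\log n\qquad(n\ge2,\ 1\le r\le\sqrt n),$$

with absolute constants $c_1,c_2>0$. To our knowledge, no unbounded lower bound was known even for $C^0$.

Section 2 defines the cones and shows that $C^0$ can be far stronger than the semidefinite cone. Section 3 gives a condition under which one moment matrix satisfies all constraints of level $r$. Section 4 meets this condition using a Kakeya set. Section 5 constructs the instances and proves the main result.

We use the following notation. From now on the variables are $y_i=2x_i-1$, so the box is $[-1,1]^n$. The optimal value of (1) is $V(F)$, and $\bar F$ is the average of $F$ over the vertices of the box. The $i$-th unit vector is $e_i$. The Euclidean norm is $\|\cdot\|$, and $\|G\|_\infty$ is the largest absolute row sum of a matrix $G$. For a function $f$ on a finite set $Z$, $\|f\|_Z^2$ is the average of $|f|^2$.

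**2. Inner cones and solvable instances.** For $R\subseteq\{1,\dots,n\}$ and $\tau\in\{\pm1\}^n$, let

$$\Omega(R,\tau)=\{y\in\mathbb R^n:\ |y_i|\le1\text{ for }i\in R,\ \ \tau_iy_i\ge-1\text{ for }i\notin R\}.$$

Let $C^r$ consist of all finite sums of polynomials of degree at most two, each nonnegative on some $\Omega(R,\tau)$ with $|R|\le r$. Different summands may use different $R$ and $\tau$. The bound of level $r$ is

$$V_r(F)=\sup\Big\{\sigma:\ F+\sum_i\lambda_i(y_i^2-1)-\sigma\in C^r,\ \ \lambda_i\ge0\text{ for }i\in J\Big\}. \tag{2}$$

Write $V_{\rm sdp}$ for Shor's bound. Then $V_{\rm sdp}\le V_0\le\dots\le V_n=V$, where the last equality is [19, Theorem 2.2]. The cone $C^0$ contains the copositive cone in the variables $(1,x)$. In particular, it contains the semidefinite plus nonnegative cone used in the examples of [19]. Define

$$\rho(n,r)=\sup\frac{\bar F-V_r(F)}{\bar F-V(F)},$$

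where the supremum is over binary instances in $n$ variables with $\bar F>V(F)$.

In our coordinates, the second order solvability condition asks for a feasible $y^*$ and multipliers $\lambda$, nonnegative on $J$, such that $L=F+\sum_i\lambda_i(y_i^2-1)$ satisfies

$$L(y^*)=F(y^*),\qquad\nabla L(y^*)=0,\qquad d^T\nabla^2L\,d\ge0\ \text{ for all }d\in T(y^*).$$

Here $T(y^*)$ is the tangent cone of the box. Level $0$ dominates every decomposition into instances of this kind.

**Theorem 2.1.** *If $F=F_1+\dots+F_s$ and each $F_j$ satisfies the second order solvability condition for the given $I,J$, then $\sum_jV(F_j)\le V_0(F)$.*

**Proof.** Let $y^j$ and $L_j$ be the point and the Lagrangian for $F_j$. By Taylor's formula, $L_j-F_j(y^j)$ is nonnegative on $y^j+T(y^j)$. This set contains some $\Omega(\emptyset,\tau)$. Summing over $j$ shows that $\sigma=\sum_jF_j(y^j)\ge\sum_jV(F_j)$ is feasible in (2). $\square$

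The next theorem shows that these sums can be very effective. It concerns the minimum uncut problem on a weighted signed graph.

**Theorem 2.2.** *Let $J=\emptyset$, $n\ge2$ and $F=\sum_{i<j}\omega_{ij}(y_i-\epsilon_{ij}y_j)^2$, where $\omega_{ij}\ge0$ and $\epsilon_{ij}=\pm1$. Then $V(F)\le15\,V_0(F)$.*

**Proof.** The affine space of polynomials $F+\sum_i\lambda_i(y_i^2-1)-V_0(F)$ misses the interior of $C^0$, and this interior contains $1+\sum_iy_i^2$. Separation gives a linear functional $\mathcal L$, nonnegative on $C^0$, with $\mathcal L(1)=\mathcal L(y_i^2)=1$ and $\mathcal L(F)\le V_0(F)$. By averaging over $y\mapsto-y$, we may assume $\mathcal L(y_i)=0$.

Put $Y_{ij}=\mathcal L(y_iy_j)$, and take a maximum spanning tree of the complete graph with weights $|Y_{ij}|$. By edge exchange, each $i$ has a tree neighbour $i'$ with $|Y_{ii'}|\ge|Y_{ij}|$ for all $j\ne i$. Choose $\tau$ so that $\tau_i\tau_jY_{ij}=-|Y_{ij}|$ on every tree edge. With $\alpha=\tau_iy_i$ and $f=1+\tau_{i'}y_{i'}$, define

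$$g_i=2(1+\alpha)f+(\alpha+f-1)^2=(1-\alpha)^2+f^2+4\alpha f.$$

For every $j\neq i$ and either sign,

$$\mathcal L(g_i)=4(1-|Y_{ii'}|)\le2\mathcal L\big((y_i\pm y_j)^2\big).$$

On $\Omega(\emptyset,\tau)$ we have $\alpha\ge-1$ and $f\ge0$. If $\alpha\ge0$, then $g_i\ge(1-\alpha)^2$. If $\alpha<0$, then $g_i\ge(1-\alpha)^2-4\alpha^2\ge(1+\alpha)^2$. Thus $g_i\ge(s_i-y_i)^2$, where $s_i=\pm1$ is a sign of $y_i$. Hence, on this orthant,

$$g:=3\sum_{i<j}\omega_{ij}\big(g_i+g_j+(y_i-\epsilon_{ij}y_j)^2\big)\ge F(s)\ge V(F).$$

So $g-V(F)\in C^0$, and $V(F)\le\mathcal L(g)\le15\mathcal L(F)$. $\square$

**Example 1.** For an odd cycle, $F=\sum_i(y_i+y_{i+1})^2$ has $V(F)=4$, so $V_0(F)\ge4/15$. Unit vectors in the plane with consecutive angles $\pi-\pi/n$ show that $V_{\rm sdp}(F)\le\pi^2/n$.

**3. A moment condition.** To bound $V_r$ from above, we construct a distribution on every $\Omega(R,\tau)$, all with the same first and second moments. The main obstacle is visible for duplicated variables. If $y_i=y_j$ almost surely and $\tau_i=-\tau_j$, then both variables are confined to $[-1,1]$. We therefore arrange for the large values of different coordinates to occur in an uncorrelated way.

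**Condition 1. (Majorant condition)** The random vectors $w,h\in\mathbb R^n$ take finitely many values. With $Y=\mathbb E\,ww^T$, there are an index set $B$ and numbers $p\ge1$, $\mu\ge0$ such that:

(a) $|w_i|\le h_i\le p$ and $Y_{ii}\le1$ for all $i$;

(b) the $h_i$ are pairwise uncorrelated, with mean $1$ and variance at most $1$;

(c) $h_i=1$ for $i\notin B$;

(d) $Y_{ii}\ge1/3$ and $|Y_{ij}|\le\mu$ for all $i\in B$ and all $j\ne i$.

**Theorem 3.1.** *Suppose Condition 1 holds and $6(p+2)r\mu\le1$. Then the linear functional defined by*

$$\mathcal L(1)=\mathcal L(y_i^2)=1,\qquad\mathcal L(y_i)=0,\qquad\mathcal L(y_iy_j)=Y_{ij}/4\quad(i\ne j)$$

*is nonnegative on $C^r$. Consequently, for every symmetric $A$ with zero diagonal and every partition $I,J$,*

$$V_r(-y^TAy)\le-\tfrac14\,\mathbb E\,w^TAw.$$

**Proof.** Fix $\tau$ and $R$ with $|R|\le r$. It suffices to represent $\mathcal L$ by a distribution on $\Omega(R,\tau)$.

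We first make the coordinates in $R'=R\cap B$ bounded. Let $G=Y_{R'R'}$, and let $M$ consist of the columns of $Y$ indexed by $R'$. By (a) and (d), $\|\mathrm{Id}-G\|_\infty\le2/3+r\mu\le5/6$. The geometric series gives $\|G^{-1}\|_\infty\le6$. The Taylor coefficients of $\sqrt{1-t}$ have absolute sum $2$, so $\|G^{1/2}\|_\infty\le2$.

Let $\eta$ be $G^{1/2}$ times a uniform sign vector independent of $(w,h)$. Then $\mathbb E\eta=0$, $\mathbb E\eta\eta^T=G$ and $|\eta_i|\le2$. Put

$$w'=(w-MG^{-1}w_{R'})+MG^{-1}\eta,$$

with $w'=w$ if $R'$ is empty. We have

$$\mathbb E\,w'w'^T=(Y-MG^{-1}M^T)+MG^{-1}M^T=Y.$$

Also $w'_{R'}=\eta$, and $|w'_j-w_j|\le r\mu\cdot6(p+2)\le1$ for $j\notin R'$. Let $h'_i=1$ on $R'$ and $h'_i=h_i$ elsewhere. Then $|w'_i|\le1+h'_i$ for all $i$, and $h'_i=1$ on all of $R$.

Next take an independent uniform sign $\epsilon$, and set

$$y_i=\tfrac12\big(\epsilon w'_i+\tau_i(h'_i-1)\big).$$

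Then $\tau_iy_i\ge-1$ for all $i$, and $|y_i|\le1$ on $R$. By (a) and (b), $\mathbb Ey_i=0$, $\mathbb Ey_i^2\le1/2$, and $\mathbb Ey_iy_j=Y_{ij}/4$ for $i\ne j$.

Finally we correct the diagonal. Independently for each $i$ with $|y_i|\le1$, replace $y_i$, with probability $\theta_i$, by a random sign whose conditional mean is $y_i$. The vector stays in $\Omega(R,\tau)$, and its first moments and mixed second moments do not change. For $\theta_i=1$ we get $\mathbb Ey_i^2\ge1$, so some $\theta_i\in[0,1]$ gives $\mathbb Ey_i^2=1$. This distribution represents $\mathcal L$.

Applying $\mathcal L$ to a feasible solution of (2) gives $\sigma\le\mathcal L(F)$, which proves the last assertion. $\square$

**4. Kakeya system and test functionals.** Fix integers $k\ge3$ and $r\ge1$. Choose a prime $p$ with $k^2\le p\le2k^2$, so that $p\ge11$. Put $m=\lceil2\ln k\rceil$. Let $q$ be the least power of $p$ with

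$$q\ge\max\{p^m,(15pr)^2\}.$$

Fix an injective $\mathbb F_p$-linear map $\iota:\mathbb F_p^m\to\mathbb F_q$. Let $\psi(t)=\exp(2\pi\mathrm it/p)$ on $\mathbb F_p$, and let $\chi=\psi\circ\mathrm{Tr}$ on $\mathbb F_q$.

We use three standard facts. The first is Weil's bound [12, Theorem 5.38]. For a nontrivial additive character $\phi$ of a finite field $\mathbb F$ of characteristic $p$, and a polynomial $f$ of degree $1\le d<p$,

$$\Big|\sum_{t\in\mathbb F}\phi(f(t))\Big|\le(d-1)\sqrt{|\mathbb F|}. \tag{3}$$

The second follows from Hölder's inequality. For a bounded real random variable $X$ that is not almost surely zero,

$$\mathbb E|X|\ge(\mathbb EX^2)^{3/2}(\mathbb EX^4)^{-1/2}. \tag{4}$$

The third follows from symmetrization and contraction [11, Lemma 6.3 and Theorem 4.12]. If $X_1,\dots,X_\nu$ are independent copies of a Euclidean random vector $X$ with $\|X\|\le\Delta$, then

$$\mathbb E\sup_{\|v\|\le1}\Big|\frac1\nu\sum_i|\langle X_i,v\rangle|-\mathbb E|\langle X,v\rangle|\Big|\le\frac{4\Delta}{\sqrt\nu}. \tag{5}$$

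Now define

$$K=\{(\xi,t)\in\mathbb F_p^m\times\mathbb F_p:\ \xi_j+t^2\text{ is a square (possibly zero) for every }j\}.$$

This is the main part of a Kakeya set of Dvir, based on [15] and recorded in [18, Appendix A]. For every $b\in\mathbb F_p^m$ it contains the line $\{(b^2+2tb,t):t\in\mathbb F_p\}$, where $b^2$ is the coordinatewise square. Its size is

$$|K|=p\big((p+1)/2\big)^m\le p^{m+1}(6/11)^m\le p^{m+1}/k.$$

We use $K$ as a set of frequencies. Its lines will give functions that have pairwise independent supports, yet span a space of small dimension. The use of Kakeya sets to arrange such functions goes back to Fefferman [8].

Let $Z=\mathbb F_p^m\times\mathbb F_q\times\mathbb F_p$, and regard $H=\mathbb C^{\mathbb F_q\times K}$ as a real Euclidean space. Define $W:H\to\mathbb R^Z$ by

$$Wv(z)=\mathrm{Re}\sum_{\beta,\xi,t}v(\beta,\xi,t)\,\psi(\xi\cdot z_1+tz_3)\,\chi\big(\iota(z_1)\beta^3+z_2(\beta^2+t\beta)\big). \tag{6}$$

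Each $(\beta,\xi,t)$ contributes a character of $Z$. This character determines $t$ and $\beta^2+t\beta$. That leaves at most two choices of $\beta$, and each choice determines $\xi$. Parseval's identity and a dimension count therefore give

$$\|Wv\|_Z^2\le2\|v\|^2,\qquad\operatorname{rank}W\le2q|K|\le2|Z|/k. \tag{7}$$

We take $p$ copies of $H$ and write $\mathbf v=(v_l)_{l\in\mathbb F_p}\in H^p$. A *test* consists of a map $\pi:\mathbb F_p\to\{1,\dots,k\}$ and a function

$$u(l,\beta,\xi,t)=\psi\big(t^3+\varphi(l,\xi,t)\big)\,\chi(\beta^4+\alpha_2\beta^2+\alpha_1\beta).$$

Here $\varphi$ is a polynomial over $\mathbb F_p$ of degree at most two in $m+2$ variables, and $\alpha_1,\alpha_2\in\mathbb F_q$. For a given test, put

$$\ell_j(\mathbf v)=\frac1{2\sqrt p}\,\mathrm{Re}\sum_{l:\,\pi(l)=j}\ \sum_{\beta,\xi,t}u(l,\beta,\xi,t)\,v_l(\beta,\xi,t),\qquad N(\mathbf v)=\sum_{j=1}^k|\ell_j(\mathbf v)|.$$

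The tests will control the truncated energy

$$\Gamma(\mathbf v)=\frac1p\sum_l\min\{\|v_l\|^2,1\}.$$

**Lemma 4.1.** *There is a list of $\nu=2304k^2pq|K|$ tests such that the average $\bar N$ of $N$ over the list satisfies, for all $\mathbf v\in H^p$,*

$$\|\mathbf v\|^2\le576\,p\,\bar N(\mathbf v)^2,\qquad\Gamma(\mathbf v)\le\frac{1+1152\,\bar N(\mathbf v)^2}{k}. \tag{8}$$

**Proof.** Choose a test uniformly at random. Write $\zeta=(l,\xi,t)$ and $X=\sum_{\zeta,\beta}u(\zeta,\beta)\mathbf v(\zeta,\beta)$. The random constant term of $\varphi$ gives $\mathbb EX^2=0$. The random linear terms give $\mathbb E|X|^2=\|\mathbf v\|^2$.

A term in the expansion of $\mathbb E|X|^4$ vanishes unless

$$\zeta_1+\zeta_2=\zeta_3+\zeta_4,\qquad\zeta_1\zeta_1^T+\zeta_2\zeta_2^T=\zeta_3\zeta_3^T+\zeta_4\zeta_4^T,$$

and the same two equations hold for $\beta_1,\dots,\beta_4$. The displayed equations imply $\zeta_1-\zeta_2=\pm(\zeta_3-\zeta_4)$. Since $p$ is odd, $\{\zeta_1,\zeta_2\}=\{\zeta_3,\zeta_4\}$. Likewise $\{\beta_1,\beta_2\}=\{\beta_3,\beta_4\}$. There are four ways to match these pairs, and each contributes at most $\|\mathbf v\|^4$ by Cauchy–Schwarz. Hence $\mathbb E|X|^4\le4\|\mathbf v\|^4$. As $\mathbb E(\mathrm{Re}\,X)^2=\|\mathbf v\|^2/2$, (4) gives $\mathbb E|\mathrm{Re}\,X|\ge\|\mathbf v\|/6$.

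Apply this, for fixed $\pi$, to the part of $\mathbf v$ with $\pi(l)=j$. We obtain

$$\mathbb EN(\mathbf v)\ge\frac1{12\sqrt p}\,\mathbb E_\pi\sum_j\Big(\sum_{\pi(l)=j}\|v_l\|^2\Big)^{1/2}\ge\frac{\|\mathbf v\|}{12\sqrt p}. \tag{9}$$

Suppose $\Gamma=\Gamma(\mathbf v)\ge1/k$, and let $S_j=\sum_{\pi(l)=j}\min\{\|v_l\|^2,1\}$. Then $\mathbb ES_j=p\Gamma/k\ge1$ and

$$\mathbb ES_j^2\le(\mathbb ES_j)^2+\mathbb ES_j\le2(\mathbb ES_j)^2.$$

By (4), $\mathbb E\sqrt{S_j}\ge\sqrt{p\Gamma/(2k)}$. The first inequality of (9) now gives $\mathbb EN\ge\sqrt{k\Gamma/288}$. So in all cases

$$\Gamma(\mathbf v)\le\big(1+288(\mathbb EN(\mathbf v))^2\big)/k. \tag{10}$$

Finally, sample $\nu$ independent tests. Each $\ell_j$ has norm at most $\sqrt{q|K|}/2$. Summing (5) over $j$ shows that some sample satisfies

$$\bar N(\mathbf v)\ge\mathbb EN(\mathbf v)-\frac{\|\mathbf v\|}{24\sqrt p}\ge\frac12\mathbb EN(\mathbf v)\quad\text{for all }\mathbf v.$$

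Together with (9) and (10), this proves (8). $\square$

Fix such a list, and let $U=\{1,\dots,\nu\}\times\{\pm1\}^k$. Define $\Theta:H^p\to\mathbb R^U$ by

$$(\Theta\mathbf v)(g,\delta)=\sum_j\delta_j\ell_j^{(g)}(\mathbf v),$$

where $\ell^{(g)}_j$ belongs to the $g$-th test. The maximum over $\delta$ is the value $N(\mathbf v)$ of that test. In particular, $\Theta$ is injective by (8).

Our instance has two kinds of variables. The *site variables* are indexed by $B=\mathbb F_p\times Z$. There are also $k2^k$ *test variables* for each element of $U$. Since $q\le225p^{m+3}r^2$, the total number of variables satisfies

$$n\le p^{m+2}q\,(1+2304k^34^k)\le c_0^k\,r^2 \tag{11}$$

for an absolute constant $c_0>1$.

We now define the random vectors. Choose $l_0,\gamma,\kappa\in\mathbb F_p$, $b\in\mathbb F_p^m$ and $\beta_0\in\mathbb F_q$ uniformly. Choose $\theta\in\{0,1\}$ with $\Pr(\theta=0)=1/p$. All these choices are independent. Let $\mathbf v^*\in H^p$ have the entries

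$$v^*_{l_0}(\beta_0,\,b^2+2tb,\,t)=\theta\,\psi(\gamma-t\kappa),\qquad t\in\mathbb F_p,$$

and no other nonzero entries. Put

$$\Pi=\{z\in Z:\ 2b\cdot z_1+\mathrm{Tr}(\beta_0z_2)+\theta z_3=\kappa\}.$$

For a site variable, set

$$w_{l,z}=Wv_l^*(z),\qquad h_{l,z}=\begin{cases}p\,\mathbf 1_\Pi(z),&l=l_0,\\1,&l\ne l_0.\end{cases}$$

For a test variable $i$ belonging to $(g,\delta)$, set $w_i=(\Theta\mathbf v^*)(g,\delta)$ and $h_i=1$.

**Lemma 4.2.** *These vectors satisfy Condition 1 with the prime $p$ and $\mu=2/\sqrt q$. Moreover, $6(p+2)r\mu\le1$, and $Y_{ii}=(1-1/p)/2$ for $i\in B$.*

**Proof.** Part (c) holds by definition.

For (b), each $z$ lies in $\Pi$ with probability $1/p$, because $\kappa$ is uniform. Two distinct points both lie in $\Pi$ with probability $1/p^2$. If they differ in $(z_1,z_2)$, this follows from the uniform choice of $(b,\beta_0)$. Otherwise it follows from $\Pr(\theta=0)=1/p$. Now

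$$h_{l,z}-1=\mathbf 1[l=l_0]\,(p\mathbf 1_\Pi(z)-1).$$

These variables have mean zero and variance $(p-1)/p$, and are pairwise uncorrelated.

For the pointwise bound in (a), summing over $t$ in (6) gives

$$w_{l_0,z}=\theta\,p\,\mathbf 1_\Pi(z)\,\mathrm{Re}\big[\psi(\gamma+b^2\cdot z_1)\,\chi(\iota(z_1)\beta_0^3+z_2\beta_0^2)\big].$$

The other site coordinates of $w$ vanish. For a test variable, only $l=l_0$ contributes, so

$$|w_i|\le\frac1{2\sqrt p}\Big|\sum_t\psi\big(t^3+\varphi(l_0,b^2+2tb,t)-t\kappa\big)\Big|\le1.$$

The last step is (3), since the polynomial in $t$ is a monic cubic. In particular, $Y_{ii}\le1$ for test variables.

It remains to compute $Y_{ij}$ for $i=(l,z)\in B$. Every coordinate has the form

$$w_j=\theta\,\mathrm{Re}\sum_t\psi(\gamma-t\kappa)\,f_j(l_0,\beta_0,b^2+2tb,t),\qquad|f_j|\le1.$$

For the site $i$, the function $f_i$ is $\mathbf 1[l_0=l]$ times the character in (6). For a test variable, $f_j=\delta_{\pi(l_0)}u/(2\sqrt p)$. Averaging over $\theta$, $\gamma$ and $\kappa$ gives

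$$Y_{ij}=\frac{1-1/p}{2}\ \mathrm{Re}\ \mathbb E_{b,\beta_0,t}\big[(f_i\overline{f_j})(l,\beta_0,b^2+2tb,t)\big],$$

where $t$ is uniform. For $j=i$ the expectation is $1$. For $j\neq i$ there are three cases.

- If $j$ is a site in another copy, then $f_i\overline{f_j}=0$.
- If $j$ is a site that differs from $i$ only in $z_3$, then the average over $t$ is zero.
- Otherwise, for fixed $b$ and $t$, the product $f_i\overline{f_j}$ is a constant of modulus at most $1$ times $\chi(f(\beta_0))$. The polynomial $f$ has degree $2$ or $3$ if $j$ is a site, and degree $4$ if $j$ is a test variable. By (3), the average over $\beta_0$ has modulus at most $3/\sqrt q$.

This proves (d) and the rest of (a). Finally, $6(p+2)r\mu\le12(p+2)/(15p)\le1$. $\square$

**5. The instances and the lower bound.** The objective rewards the energy of $\mathbf v$ only when the site variables reproduce it. We use two devices from [3] and [10]: a penalty on the distance to a linear subspace, and repeated variables that make the diagonal small.

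**Construction 1.**

Step 1: For $y\in\mathbb R^n$, let $s_l\in\mathbb R^Z$ be the site variables of copy $l$. Let $a\in\mathbb R^U$ list the averages of the groups of $k2^k$ test variables.

Step 2: Let $\mathbf v$ be the unique minimizer of $\|a-\Theta\mathbf v\|_U$. It depends linearly on $y$. Let $P$ be the orthogonal projection onto the range of $W$.

Step 3: Form the quadratic form

$$\Phi(y)=\frac1p\sum_l\Big(\|Wv_l\|_Z^2-2\|Wv_l-Ps_l\|_Z^2\Big)-\frac{4608\cdot2^k}{k}\,\|a-\Theta\mathbf v\|_U^2.$$

Step 4: Delete its diagonal. That is, define the symmetric matrix $A$ by $y^TAy=\Phi(y)-\sum_i\Phi(e_i)y_i^2$.

**Lemma 5.1.** *We have $\Phi(e_i)\le0$ for all $i$, and $y^TAy\le7302/k$ for all $y\in[-1,1]^n$.*

**Proof.** Let $y$ lie in the box. Then $\|Ps_l\|_Z\le1$. Any two vectors satisfy $\|f\|^2-2\|f-f'\|^2\le\min\{\|f\|^2,2\|f'\|^2\}$. By (7), the first part of $\Phi$ is therefore at most $2\Gamma(\mathbf v)$.

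Every entry of $a$ lies in $[-1,1]$. So the $g$-th test has $N(\mathbf v)\le1+\max_\delta|(a-\Theta\mathbf v)(g,\delta)|$. Squaring and averaging over $g$ gives

$$\bar N(\mathbf v)^2\le2+2\cdot2^k\|a-\Theta\mathbf v\|_U^2.$$

By (8),

$$2\Gamma(\mathbf v)\le\frac{4610}{k}+\frac{4608\cdot2^k}{k}\|a-\Theta\mathbf v\|_U^2.$$

Hence $\Phi(y)\le4610/k$.

We turn to the diagonal. If $y=e_i$ with $i=(l,z)$, then $a=0$ and $\mathbf v=0$. Thus $\Phi(e_i)=-2P_{zz}/(p|Z|)\le0$. By (7), these terms sum to at least $-4/k$.

If $y=e_i$ for a test variable, then all $s_l$ vanish, and

$$-\Phi(e_i)=\frac1p\sum_l\|Wv_l\|_Z^2+\frac{4608\cdot2^k}{k}\|a-\Theta\mathbf v\|_U^2\ge0.$$

Since $\Theta\mathbf v$ is an orthogonal projection of $a$, we have $\|a-\Theta\mathbf v\|_U\le\|a\|_U$ and $\bar N(\mathbf v)^2\le2^k\|\Theta\mathbf v\|_U^2\le2^k\|a\|_U^2$. Now (7), (8) and $k\ge3$ give

$$-\Phi(e_i)\le(1152+1536)\,2^k\|a\|_U^2.$$

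Here $\|a\|_U^2=(k2^k)^{-2}|U|^{-1}$, and there are $k2^k|U|$ test variables. So their diagonal terms sum to at least $-2688/k$. Altogether, $y^TAy\le(4610+4+2688)/k$ on the box. $\square$

**Theorem 5.2.** *For all integers $k\ge3$ and $r\ge1$, there is a rational symmetric matrix $A$ with zero diagonal and of order $n\le c_0^kr^2$ with the following property. For every partition $I,J$, the objective $F=-y^TAy$ satisfies*

$$\bar F=0,\qquad-\frac{7400}{k}\le V(F)<0,\qquad V_r(F)\le-\frac1{12}.$$

**Proof.** Apply Construction 1 at $y=w$. Then $a=\Theta\mathbf v^*$, so $\mathbf v=\mathbf v^*$. Also $Ps_l=s_l=Wv_l^*$. Both penalty terms vanish, and $\Phi(w)$ is the average of $w_i^2$ over $i\in B$. Lemmas 4.2 and 5.1 give

$$\mathbb E\,w^TAw\ge\mathbb E\,\Phi(w)=\frac{1-1/p}{2}>\frac13.$$

By continuity, we may perturb the off-diagonal entries of $A$ to rational numbers while keeping $\mathbb E\,w^TAw\ge1/3$ and $y^TAy\le7400/k$ on the box. Theorem 3.1 and Lemma 4.2 then give $V_r(F)\le-1/12$. Finally, $F$ is a nonzero multilinear polynomial with $\bar F=0$, so it is negative at some vertex. $\square$

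We can now prove the main result.

**Theorem 5.3.** *There are absolute constants $c_1,c_2>0$ such that, for $n\ge2$ and $1\le r\le\sqrt n$,*

$$c_1\log(n/r^2)\le\rho(n,r)\le\rho(n,0)\le c_2\log n.$$

*In particular, for each fixed $\varepsilon\in(0,1/2]$, we have $\rho(n,r)=\Theta(\log n)$ uniformly in $0\le r\le n^{1/2-\varepsilon}$.*

**Proof.** By [7, 13, 16], every symmetric matrix $A$ of order $d\ge2$ with zero diagonal satisfies

$$\max\{\operatorname{trace}(AY):Y\succeq0,\ Y_{ii}=1\}\le O(\log d)\max_{y\in\{\pm1\}^d}y^TAy.$$

Homogenize the linear term of $F$ with one more variable. Semidefinite duality then gives $\bar F-V_{\rm sdp}\le c_2(\bar F-V)\log n$. The upper bounds follow from $V_{\rm sdp}\le V_0\le V_r$.

For the lower bound, suppose first that $n/r^2\ge c_0^3$. Take $k=\lfloor\log(n/r^2)/\log c_0\rfloor$ in Theorem 5.2. This gives an instance with at most $n$ variables and ratio at least $k/10^5$. Add unused variables to reach $n$. This cannot increase $V_r$, because setting those variables to $1$ in a certificate gives a certificate for the original instance. If $n/r^2<c_0^3$, use $\rho(n,r)\ge1$ and decrease $c_1$. $\square$

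**Corollary 1.** *Fix $\varepsilon\in(0,1/2]$ and let $r\le n^{1/2-\varepsilon}$. Each of the following bounds has worst-case ratio $\Omega(\log n)$ over binary instances:*

*(i) the conic bound of [19], for any inner cone contained in $C^r$;*

*(ii) the best bound $\sum_jV(F_j)$ over decompositions of $F$ into instances satisfying the second order solvability condition;*

*(iii) Shor's relaxation together with all valid quadratic inequalities that involve at most $r$ variables each.*

**Proof.** The bound in (i) is at most $V_r$. So is the bound in (ii), by Theorem 2.1. For (iii), let $g\ge0$ be a valid inequality in the variables of $R$, where $|R|\le r$. Replacing each $y_i^2$ by $1$ gives a multilinear polynomial that is nonnegative on $[-1,1]^R$, and hence lies in $C^r$. This replacement does not change the value of the functional $\mathcal L$ of Theorem 3.1. Squares of affine functions also lie in $C^r$. So $\mathcal L$ is feasible for (iii), and $\mathcal L(F)\le-1/12$ on the instances of Theorem 5.2. Unused variables can be fixed to $1$. $\square$

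**6. Conclusion.** We have determined the order of the worst-case ratio of the first $n^{1/2-\varepsilon}$ levels of a hierarchy that starts from the certificates of [19] and ends at the exact cone $D_{n+1}$. For minimum uncut, level $0$ already turns the unbounded ratio of Shor's bound into a constant. For general binary instances, all these levels improve the worst case by at most a factor depending on $\varepsilon$, even though they use exponentially many exact copositivity constraints.

The lower bound does not cover cones outside $C^r$, such as those from higher degree certificates that use both bounds of all variables. Our proof also stops at $r\approx\sqrt n$, because Theorem 3.1 controls the correlations entry by entry. Whether the ratio remains logarithmic up to level $n^{1-\varepsilon}$ is left open.

**REFERENCES**

[1] E. Adams, M. F. Anjos, F. Rendl and A. Wiegele, *A hierarchy of subgraph projection-based semidefinite relaxations for some NP-hard graph optimization problems*, INFOR, 53 (2015), 40–48.

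[2] N. Alon, K. Makarychev, Y. Makarychev and A. Naor, *Quadratic forms on graphs*, Invent. Math., 163 (2006), 499–522.

[3] S. Arora, E. Berger, E. Hazan, G. Kindler and M. Safra, *On non-approximability for quadratic programs*, Proc. 46th IEEE FOCS, (2005), 206–215.

[4] I. M. Bomze, *Copositive relaxation beats Lagrangian dual bounds in quadratically and linearly constrained quadratic optimization problems*, SIAM J. Optim., 25 (2015), 1249–1275.

[5] I. M. Bomze and F. Jarre, *A note on Burer's copositive representation of mixed-binary QPs*, Optim. Lett., 4 (2010), 465–472.

[6] S. Burer, *On the copositive representation of binary and continuous nonconvex quadratic programs*, Math. Program., 120 (2009), 479–495.

[7] M. Charikar and A. Wirth, *Maximizing quadratic programs: Extending Grothendieck's inequality*, Proc. 45th IEEE FOCS, (2004), 54–60.

[8] C. Fefferman, *The multiplier problem for the ball*, Ann. of Math., 94 (1971), 330–336.

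[9] F. Jarre, *Burer's key assumption for semidefinite and doubly nonnegative relaxations*, Optim. Lett., 6 (2012), 593–599.

[10] S. Khot and R. O'Donnell, *SDP gaps and UGC-hardness for Max-Cut-Gain*, Theory of Computing, 5 (2009), 83–117.

[11] M. Ledoux and M. Talagrand, "Probability in Banach Spaces," Springer, Berlin, 1991.

[12] R. Lidl and H. Niederreiter, "Finite Fields," 2nd edition, Cambridge University Press, 1997.

[13] A. Megretski, *Relaxations of quadratic programs in operator theory and system analysis*, in "Systems, Approximation, Singular Integral Operators, and Related Topics," Birkhäuser, Basel, (2001), 365–392.

[14] D. Minzer and K. Z. Zheng, *Near optimal alphabet-soundness tradeoff PCPs*, arXiv:2404.07441, 2024.

[15] G. Mockenhaupt and T. Tao, *Restriction and Kakeya phenomena for finite fields*, Duke Math. J., 121 (2004), 35–74.

[16] A. Nemirovski, C. Roos and T. Terlaky, *On maximization of quadratic form over intersection of ellipsoids with common center*, Math. Program., 86 (1999), 463–473.

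[17] P. Raghavendra and D. Steurer, *Integrality gaps for strong SDP relaxations of Unique Games*, Proc. 50th IEEE FOCS, (2009), 575–585.

[18] S. Saraf and M. Sudan, *Improved lower bound on the size of Kakeya sets over finite fields*, arXiv:0808.2499, 2008.

[19] Y. Tian and C. Lu, *Nonconvex quadratic reformulations and solvable conditions for mixed integer quadratic programming problems*, J. Ind. Manag. Optim., 7 (2011), 1027–1039.
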